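\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\test}{\mathcal{L}}
\newcommand{\train}{\tilde{\mathcal{L}}_N}

\title{How AccNets Generalize:\\ A Short Proof by Stochastic Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Jacot, Choi and Wen for compositions of shallow ReLU networks with bounded $F_1$-norms and Lipschitz constants. Rounding the activation of a neuron against a random affine function gives an exactly unbiased estimator, with constant variance and with relative entropy linear in the dimension. Averaging these estimators in each layer and applying a PAC-Bayes inequality proves the bound, without covering numbers, chaining or symmetrization. The constants improve, and the $o(1)$ term becomes explicit. As an application we recover the learning rates of regularized networks on compositions of Sobolev functions.
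\end{abstract}

\section{Introduction}

A deep neural network (DNN) can have far more neurons than training points and still predict well, so a useful generalization bound has to measure something other than size. For shallow networks, the $F_1$-norm and the related Barron norm provide such a measure \citep{barron,bach}. For deep networks, many bounds have been built from norms of the weight matrices \citep{bartlett,neyshabur,golowich,dg19,shamir}.

\citet{jcw} view a DNN as a composition of shallow networks, and their main result (Theorem 2 in their paper) bounds the generalization gap in terms of the $F_1$-norms of these blocks. The bound does not depend on the widths, and it involves the true Lipschitz constants of the blocks instead of operator norms. The contributions of the blocks add linearly, without the $2/3$ and $3/2$ exponents of \citet{bartlett}, and the leading term has no logarithmic factor.

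Their proof, which is the only one we know of, obtains these features from a delicate covering. Every neuron is rounded at a sequence of dyadic scales, and the increments between scales are subsampled. A finest scale is tuned for each layer and a sample size for each pair of layer and scale. The errors are propagated with perturbed Lipschitz constants, and the resulting networks are counted. Symmetrization with a second dataset and Bennett's inequality then turn the count into a generalization bound.

\subsection{Contribution}

We show that the neurons need not be discretized at all. The multiscale construction can be replaced by the identity behind stochastic rounding,
\begin{equation}\label{eq:round}
\max\{0,t\}=\E\big[a\,\ind\{t>Ta\}\big],\qquad T\text{ uniform on }[0,1],
\end{equation}
which holds for every ceiling $a>0$ with $a\geq t$. We take $t$ to be the preactivation of a neuron, and the ceiling to be a \emph{random affine function of the input}. The indicator is then a gate whose weights are spread over an open set. This gives the estimator a small relative entropy with respect to a fixed prior, while \eqref{eq:round} keeps it unbiased.

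What remains is to average such estimators within each layer, to add up the variances, and to apply a PAC-Bayes inequality. The complete proof (Appendices \ref{app:pac} and \ref{app:main}) takes about two pages and uses only elementary probability. It gives the full theorem, biases included, with the constants $(14.6,\,7.4)$ improved to $(12.7,\,2.9)$ and a bound that holds for every sample size.

\section{Accordion Neural Networks}

An Accordion Network (AccNet) with dimensions $d_0,\dots,d_L$ is a composition $f_{L:1}=f_L\circ\cdots\circ f_1$ of shallow networks $f_\ell(z)=W_\ell\sigma(V_\ell z+b_\ell)$ from $\R^{d_{\ell-1}}$ to $\R^{d_\ell}$, where $\sigma(t)=\max\{0,t\}$. The widths are arbitrary and may be infinite. We write $\|f\|_{F_1}\leq R$ when
\begin{equation}\label{eq:F1}
f(z)=R\int w\,\sigma(v^Tz+b)\,d\mu(w,v,b)
\end{equation}
for a probability measure $\mu$ on $\{\|w\|\leq1,\ \|v\|^2+b^2\leq1\}$. Vector norms are Euclidean, $\ball(z,r)$ is a closed ball, and we abbreviate $D_\ell=d_\ell+d_{\ell-1}$.

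\subsection{Learning Setup}

The inputs $x_1,\dots,x_N$ are drawn independently from a distribution $\pi$ on $\Omega=\ball(0,r)\subset\R^{d_0}$. The true function satisfies $\|f^*\|_\infty\leq B$, where $\|\cdot\|_\infty$ is the supremum over $\Omega$. The test and train errors are
\[
\test(f)=\E_{x\sim\pi}\|f(x)-f^*(x)\|^2,\qquad
\train(f)=\frac1N\sum_{i=1}^N\|f(x_i)-f^*(x_i)\|^2,
\]
and the generalization gap is $\sqrt{\test(f)}-\sqrt{\train(f)}$.

\section{Generalization Bound for DNNs}

Our strategy is to compare each network with a random function that is close to it in mean square, and whose law $Q$ has small relative entropy $\KL(Q\|P)$ with respect to a prior $P$ common to the whole class. We start with a single layer.

\subsection{Shallow Networks}

A \emph{centered neuron} is a function from the unit ball of $\R^d$ to $\R^{d'}$ of the form
\[
x\mapsto w\big[\sigma(v^Tx+b)-\sigma(b)\big],\qquad \|w\|\leq1,\quad\|v\|\leq1,\quad b\in\R .
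\]
Let $\mathcal C$ be the set of averages of centered neurons with respect to probability measures on $(w,v,b)$. The dimensions will be clear from the context.

\begin{lem}\label{lem:neuron}
There are functions $\psi_\omega:\R^d\to\R^{d'}$ and a distribution $P$ on the index $\omega$, depending only on $d$ and $d'$, with the following property. For every $g\in\mathcal C$ there is a distribution $Q$ such that, for all $\|x\|\leq1$,
\[
\E_{\omega\sim Q}\,\psi_\omega(x)=g(x),\qquad
\E_{\omega\sim Q}\|\psi_\omega(x)\|^2\leq20,\qquad
\KL(Q\|P)\leq\tfrac52(d+d').
\]
\end{lem}

No accuracy parameter appears in this statement. By contrast, rounding the weights of a ReLU to a grid, or adding noise to them, biases its output. Making that bias smaller than $\epsilon$ costs about $d\log(1/\epsilon)$ per neuron, and this is the logarithm that the chaining in \citet{jcw} removes.

\subsection{Deep Networks}

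Applying Lemma \ref{lem:neuron} in every layer leads to the main result:

\begin{thm}\label{thm:main}
Fix $R_\ell,\rho_\ell>0$ for $\ell=1,\dots,L$, write $\rho_{L:1}=\prod_\ell\rho_\ell$, and let
\[
\mathcal F=\big\{f_{L:1}:\|f_\ell\|_{F_1}\leq R_\ell,\ \lip(f_\ell)\leq\rho_\ell,\ \|f_{L:1}\|_\infty\leq B\big\},
\qquad
\mathcal R=\rho_{L:1}\,r\sum_{\ell=1}^L\frac{R_\ell}{\rho_\ell}\sqrt{d_\ell+d_{\ell-1}} .
\]
For every $N\geq1$ and $p\in(0,1)$, with probability at least $1-p$, all $f\in\mathcal F$ satisfy
\begin{equation}\label{eq:main}
\sqrt{\test(f)}-\sqrt{\train(f)}\leq
c_0\sqrt{\frac{B\mathcal R}{\sqrt N}}+6B\sqrt{\frac KN}+c_1B\sqrt{\frac{\log(2/p)}N},
\end{equation}
where $c_0=4\sqrt{10}<12.7$, $c_1=\sqrt8<2.9$ and $K=\sum_\ell D_\ell+d_L\log(1+\sqrt N)$.
\end{thm}

The ratio of the second term to the first is $O(N^{-1/4}\sqrt{\log N})$, so together they equal $c_0\sqrt{B\mathcal RN^{-1/2}}\,(1+o(1))$. This is Theorem 2 of \citet{jcw}, where the constants are $c_0\approx14.6$ and $c_1\approx7.4$. In particular, a train error of order $B\mathcal RN^{-1/2}$ implies a test error of the same order. Their variants for ResNets and for networks that end in a bounded nonlinearity follow from the same proof (see the end of Appendix \ref{app:main}).

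\textbf{Sampling neurons:} Replacing an average of neurons by a random sample is Maurey's argument \citep{pisier,barron}, which \citet{lee} applied to compositions. We take from \citet{jcw} the observation that independent sampling makes the \emph{squared} errors of the layers add up, which is the reason for the linear sum in $\mathcal R$. With an exactly unbiased estimator, this step becomes the one-line inequality \eqref{eq:step}.

\textbf{Unbiased descriptions:} The closest precedent for Lemma \ref{lem:neuron} is the approximate description length of \citet{dg19}, which counts the bits of an unbiased estimator of bounded variance. They treat deep networks with smooth activations, and later two-layer networks with Lipschitz activations \citep{dg22}, in both cases up to logarithmic factors. \citet{shamir} uses random compression layer by layer to build covers under Frobenius and operator norm constraints. Identity \eqref{eq:round} is classical, and averaging it over random directions resembles Sobolev's integral representation. We have not seen it used to bound the relative entropy of a neuron.

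\textbf{PAC-Bayes:} Appendix \ref{app:pac} follows the standard method of \citet{mcallester}. Passing through a nearby random predictor is also standard, both for averages \citep{langford} and for DNNs \citep{neyshabur}. The latter work perturbs all the weights, which leads to a dependence on the widths and operator norms.

\section{Breaking the Curse of Dimensionality with AccNets}

\citet{jcw} apply their bound to networks trained with the regularizer
\[
R(\theta)=\sum_{\ell=1}^L\|f_\ell\|_{F_1}\sqrt{D_\ell}\prod_{k\neq\ell}\lip(f_k),
\]
or with the larger $\tilde R(\theta)$ in which $\|W_k\|_{op}\|V_k\|_{op}$ replaces $\lip(f_k)$. For completeness we also derive this application (their Theorem 5). It plays no role in the proof of Theorem \ref{thm:main}.

Let $f^*=f^*_{L^*:1}$ pass through the dimensions $d_0^*,\dots,d_{L^*}^*$. We use infinite-width AccNets of depth $L\geq L^*$, followed by the projection $\gamma_B$ onto $\ball(0,B)$. Their hidden dimensions are fixed and at least $d_1^*,\dots,d_{L^*-1}^*$ (at least $\min\{d_0,d_L\}$ if $L^*=1$).

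\begin{thm}\label{thm:sobolev}
Suppose that for each $\ell$ the law of $f^*_{\ell-1:1}(x)$, $x\sim\pi$, has a bounded density supported in a ball on which $f_\ell^*$ is Lipschitz and belongs to $W^{\nu_\ell,2}$, for an integer $\nu_\ell\geq1$. Let $\tilde r_\ell=\max\{(d^*_{\ell-1}+3)/\nu_\ell,\,2\}$ and $\lambda=N^{-1/2}$. For fixed $p$, with probability at least $1-p$, we have $\test(\hat f)=O(N^{-2/(2+\tilde r)})$ in each of the following cases:

(1) $\hat f$ is a global minimizer of $\train+\lambda R(\theta)$, and $\tilde r=\max_\ell\tilde r_\ell$.

(2) $\hat f$ is a global minimizer of $\train+\lambda\tilde R(\theta)$, and $\tilde r=2+\sum_\ell(\tilde r_\ell-2)$.
\end{thm}

The original statement calls these distributions continuous. Its proof uses that their densities are bounded, so we have stated the hypothesis in that form.

\textbf{Limitations:} Identity \eqref{eq:round} is specific to the ReLU. Our argument bounds the gap directly, so it does not supply the covering number estimate that the original proof obtains along the way. Theorem \ref{thm:sobolev} does not address how a global minimizer can be found.

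\section{Conclusion}

A ReLU neuron has an unbiased estimator of constant variance whose relative entropy is linear in its input and output dimensions. Variances and relative entropies both add over the layers of an AccNet, and balancing the two sums gives the bound of Jacot, Choi and Wen.

\newpage
\appendix

\noindent The proofs are divided into three parts:
\begin{enumerate}
\item Section \ref{app:pac} proves a PAC-Bayes inequality for the generalization gap.
\item Section \ref{app:main} proves Lemma \ref{lem:neuron} and Theorem \ref{thm:main}.
\item Section \ref{app:sobolev} derives the application, Theorem \ref{thm:sobolev}.
\end{enumerate}

\section{A PAC-Bayes Inequality}\label{app:pac}

\begin{lem}\label{lem:pac}
Fix a jointly measurable family of functions $h_\omega$ with $\|h_\omega\|_\infty\leq B$, and a distribution $P$ on $\omega$. With probability at least $1-p$, simultaneously for all $f$, $Q$ and $\epsilon\geq0$ such that $\sup_{x\in\Omega}\E_{\omega\sim Q}\|h_\omega(x)-f(x)\|^2\leq\epsilon^2$,
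\[
\sqrt{\test(f)}-\sqrt{\train(f)}\leq2\epsilon+B\sqrt{8\,\frac{\KL(Q\|P)+\log(2/p)}N}.
\]
\end{lem}

\begin{proof}
We begin with a tail bound, due to \citet{okamoto} in the binomial case. Let $\bar Y$ be the average of $N$ i.i.d.\ variables $Y_i\in[0,1]$ with mean $m^2$, where $m\geq0$. For $\beta>0$, convexity gives $\E e^{-\beta Y_i}\leq1-(1-e^{-\beta})m^2\leq e^{-\beta m^2/(1+\beta)}$. For $0<t<m$, Chernoff's bound with $\beta=t/(m-t)$ yields
\[
\mathbb P\big[m-\sqrt{\bar Y}>t\big]\leq\exp\Big(N\beta(m-t)^2-\frac{N\beta m^2}{1+\beta}\Big)=e^{-Nt^2},
\]
and for $t\geq m$ the probability is zero.

Let $\Delta_\omega$ be the positive part of the gap of $h_\omega$. Taking $Y_i=\|h_\omega(x_i)-f^*(x_i)\|^2/(4B^2)$, we see that $Z_\omega=N\Delta_\omega^2/(8B^2)$ satisfies $\mathbb P[Z_\omega>t]\leq e^{-2t}$, hence $\E e^{Z_\omega}\leq2$. By Fubini's theorem and Markov's inequality, the sample satisfies $\E_{\omega\sim P}\,e^{Z_\omega}\leq2/p$ with probability at least $1-p$. On this event, Jensen's inequality gives, for every $Q$ with $\KL(Q\|P)<\infty$,
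\[
\E_QZ_\omega-\KL(Q\|P)=\E_Q\log\frac{e^{Z_\omega}}{dQ/dP}\leq\log\E_Pe^{Z_\omega}\leq\log\frac2p .
\]
By the triangle inequality, the gap of $f$ is at most $\Delta_\omega+\|h_\omega-f\|_{L_2(\pi)}+\|h_\omega-f\|_{L_2(\pi_N)}$, where $\pi_N$ is the empirical measure. Now average over $\omega\sim Q$. By Cauchy--Schwarz, each norm contributes at most $\epsilon$, and $\E_Q\Delta_\omega\leq B\sqrt{8\,\E_QZ_\omega/N}$.
\end{proof}

\section{AccNet Generalization Bounds}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:neuron}]
Write $\bar x=(x,1)$, so that $\bar0=(0,1)$. For $\omega=(u,A)\in\R^{d+1}\times\R^{d'\times(d+1)}$, set
\[
\psi_\omega(x)=A\,\Phi_u(x),\qquad
\Phi_u(x)=\ind\{u^T\bar x>0\}\,\bar x-\ind\{u^T\bar0>0\}\,\bar0 .
\]
Let $G$ be a $d'\times(d+1)$ matrix with i.i.d.\ $\mathcal N(0,2/d')$ entries. Under $P$, the vector $u$ is uniform on $\ball(0,2)\times[-4,1]$, and $A$ is an independent copy of $G$.

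Relative entropy is convex in $Q$ and the two expectations are linear in $Q$, so it suffices to treat a single centered neuron $g$, with parameters $(w,v,b)$. Clipping $b$ to $[-1,1]$ does not change $g$ on the unit ball, so we assume $|b|\leq1$. Take $\xi$ uniform on the unit ball of $\R^d$ and $T$ uniform on $[0,1]$, with $\xi,T,G$ independent. Put $y=(\xi,3)$, and let $Q$ be the law of
\[
u=(v,b)-Ty,\qquad A=wy^T+G .
\]

\emph{Mean.} For $\|x\|\leq1$ we have $v^Tx+b\leq2\leq y^T\bar x$. Conditionally on $\xi$, identity \eqref{eq:round} therefore applies with $t=v^Tx+b$ and $a=y^T\bar x$. It gives $\E[y^T\bar x\,\ind\{u^T\bar x>0\}]=\sigma(v^Tx+b)$. Subtracting the same identity at $x=0$ and using $\E G=0$, we get $\E\psi_\omega(x)=g(x)$.

\emph{Second moment.} The vector $\Phi_u(x)$ is one of $0$, $(x,1)$, $(0,-1)$ and $(x,0)$. Hence
\[
\E\|\psi_\omega(x)\|^2=\|w\|^2\,\E\big(y^T\Phi_u(x)\big)^2+2\,\E\|\Phi_u(x)\|^2\leq16+4 .
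\]

\emph{Relative entropy.} The last coordinate of $u$ is uniform on $[b-3,b]\subset[-4,1]$ and determines $T$. Given $T$, the other coordinates are uniform on $\ball(v,T)\subset\ball(0,2)$. The likelihood ratio of $u$ is thus $\frac53(2/T)^d$. Moreover $u$ determines $y$, so that given $u$, the matrix $A$ is $G$ shifted by $wy^T$. Since $\E\log(1/T)=1$ and $\|y\|^2\leq10$,
\[
\KL(Q\|P)=\log\tfrac53+d(1+\log2)+\tfrac{d'}4\,\E\|wy^T\|_F^2\leq\tfrac52d+\tfrac52d' .\qedhere
\]
\end{proof}

We now prove the bound for networks whose layers are centered and $1$-Lipschitz. Theorem \ref{thm:main} will follow by a change of coordinates.

\begin{thm}\label{thm:normalized}
Fix $s,q_1,\dots,q_L,B_0>0$ and a $1$-Lipschitz map $\gamma:\R^{d_L}\to\ball(0,B)$. With probability at least $1-p$, inequality \eqref{eq:main} holds for all functions
\[
f(x)=\gamma\big(z+s\,g_{L:1}(x/r)\big),\qquad\|z\|\leq B_0,\quad g_\ell\in q_\ell\,\mathcal C,\quad\lip(g_\ell)\leq1,
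\]
with $\mathcal R=s\sum_\ell q_\ell\sqrt{D_\ell}$ and $K=\sum_\ell D_\ell+d_L\log(1+\sqrt NB_0/B)$.
\end{thm}

\begin{proof}
We (1) define a random network, (2) bound its distance to $f$, and (3) apply Lemma \ref{lem:pac}.

(1) Let $\Pi$ be the projection onto the unit ball, and let $M_\ell=\big\lceil2sq_\ell\sqrt N/(B\sqrt{D_\ell})\big\rceil$. For $\omega=(c,(\omega_{\ell,j}))$, define
\[
\tilde g_\ell(x)=\Pi\Big(\frac{q_\ell}{M_\ell}\sum_{j=1}^{M_\ell}\psi_{\omega_{\ell,j}}(x)\Big),
\qquad
h_\omega(x)=\gamma\big(c+s\,\tilde g_{L:1}(x/r)\big).
\]
The components of $\omega$ are independent under both of the following laws. Under $P$, each $\omega_{\ell,j}$ follows the prior of Lemma \ref{lem:neuron} in dimensions $(d_{\ell-1},d_\ell)$, and $c$ is uniform on $\ball(0,B_0+B/\sqrt N)$. Under $Q$, each $\omega_{\ell,j}$ follows the law that the lemma assigns to $g_\ell/q_\ell$, and $c$ is uniform on $\ball(z,B/\sqrt N)$. Neither $P$ nor the family $h_\omega$ depends on $f$. Relative entropy is additive over products, so
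\[
\KL(Q\|P)\leq\frac52\sum_\ell M_\ell D_\ell+d_L\log\Big(1+\frac{\sqrt NB_0}B\Big)\leq\frac{5\mathcal R\sqrt N}B+\frac52K .
\]

(2) Let $x,x'$ lie in the unit ball. Since $g_\ell(0)=0$, the point $g_\ell(x)$ also lies in the unit ball, so $\Pi$ can only decrease distances to it. Before projection, $\tilde g_\ell(x')$ has mean $g_\ell(x')$ and variance at most $20q_\ell^2/M_\ell$. As $g_\ell$ is $1$-Lipschitz,
\begin{equation}\label{eq:step}
\E_Q\|\tilde g_\ell(x')-g_\ell(x)\|^2\leq\|x'-x\|^2+20q_\ell^2/M_\ell .
\end{equation}
The layers are independent, so we can iterate \eqref{eq:step}, conditioning each time on the earlier layers. Since $c-z$ is centered and independent of the layers, we obtain for every $x\in\Omega$
\[
\E_Q\|h_\omega(x)-f(x)\|^2\leq20s^2\sum_\ell\frac{q_\ell^2}{M_\ell}+\frac{B^2}N\leq\frac{10B\mathcal R}{\sqrt N}+\frac{B^2}N .
\]

(3) By Lemma \ref{lem:pac} and the subadditivity of the square root, with probability at least $1-p$ the gap of every such $f$ is at most
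\[
2\sqrt{\frac{10B\mathcal R}{\sqrt N}}+\frac{2B}{\sqrt N}+\sqrt{\frac{40B\mathcal R}{\sqrt N}}+B\sqrt{\frac{20K}N}+B\sqrt{\frac{8\log(2/p)}N}.
\]
Since $K\geq2$, we have $2+\sqrt{20K}\leq6\sqrt K$, which gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $f_{L:1}\in\mathcal F$, put $z_0=0$, $z_\ell=f_\ell(z_{\ell-1})$, $r_0=r$, $r_\ell=\rho_\ell r_{\ell-1}$, and
\[
g_\ell(x)=\frac{f_\ell(z_{\ell-1}+r_{\ell-1}x)-z_\ell}{r_\ell}.
\]
Then $\lip(g_\ell)\leq1$ and $f_{L:1}(x)=z_L+r_L\,g_{L:1}(x/r)$. By the homogeneity of $\sigma$, the representation \eqref{eq:F1} of $f_\ell$ becomes
\[
g_\ell(x)=\frac{R_\ell}{\rho_\ell}\int w\big[\sigma(v^Tx+b')-\sigma(b')\big]\,d\mu(w,v,b),
\qquad b'=\frac{v^Tz_{\ell-1}+b}{r_{\ell-1}} .
\]
Also $\|z_L\|=\|f_{L:1}(0)\|\leq B$, and $f_{L:1}=\gamma_B\circ f_{L:1}$ on $\Omega$, where $\gamma_B$ is the projection onto $\ball(0,B)$. Theorem \ref{thm:normalized} with $s=r_L$, $q_\ell=R_\ell/\rho_\ell$, $B_0=B$ and $\gamma=\gamma_B$ concludes the proof.
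\end{proof}

\begin{rem}
In their appendix, \citet{jcw} replace the constraint $\|f_{L:1}\|_\infty\leq B$ by a final $1$-Lipschitz nonlinearity bounded by $B$. For that version, take $\gamma$ to be this nonlinearity and $B_0=\sum_\ell R_\ell\prod_{k>\ell}\rho_k$, which is valid because $\|z_\ell\|\leq R_\ell+\rho_\ell\|z_{\ell-1}\|$. For ResNets with $\lip(f_\ell+id)\leq\rho_\ell$, each $g_\ell$ gains the known term $x/\rho_\ell$. Adding the same term to $\tilde g_\ell$ before projecting leaves the proof unchanged.
\end{rem}

\section{Generalization at the Regularized Global Minimum}\label{app:sobolev}

Theorem \ref{thm:sobolev} requires an approximation result, and a form of the bound that is uniform over the sublevel sets of $R(\theta)$. In this section, constants may depend on everything except $\epsilon$, $N$ and $\Lambda$. The first lemma is a version of an approximation lemma of \citet{jcw}. We prove it with the ridge decomposition used by \citet{ongie} and \citet{mao}.

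\begin{lem}\label{lem:approx}
Let $h$ be Lipschitz and in $W^{\nu,2}$ on a ball $U\subset\R^d$, and let $\tilde r=\max\{(d+3)/\nu,2\}$. For every $\epsilon\in(0,1]$ there is a function $k$ on $\R^d$ with $\|h-k\|_{L_2(U)}\leq C\epsilon$, $\lip(k)\leq C$ and $\|k\|_{F_1}\leq C\epsilon^{1-\tilde r/2}$.
\end{lem}

\begin{proof}
We may treat each output coordinate separately. There is a single extension operator that is bounded from $W^{j,q}(U)$ to $W^{j,q}(\R^d)$ for all integers $j\geq0$ and all $1\leq q\leq\infty$ \citep[Chapter VI, Theorem 5]{stein}. After extending and multiplying by a smooth cutoff, $h$ is compactly supported, Lipschitz, and in $H^\nu=W^{\nu,2}(\R^d)$.

Take $\eta\in C_c^\infty$ with integral $1$ and vanishing moments of orders $1,\dots,\nu$. Let $k=h*t^{-d}\eta(\cdot/t)$ with $t=\epsilon^{1/\nu}$. Then $k$ is smooth, its support lies in a fixed ball, and $\lip(k)\leq\|\eta\|_{L_1}\lip(h)$. The Fourier transform $\hat\eta$ decays rapidly and satisfies $|1-\hat\eta(\zeta)|\leq C\|\zeta\|^\nu$. With $m=(d+3)/2$, Plancherel's theorem thus gives
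\[
\|h-k\|_{L_2}\leq C\epsilon,\qquad\|k\|_{H^m}\leq Ct^{-\max\{m-\nu,0\}}=C\epsilon^{1-\tilde r/2}.
\]

It remains to show that $\|k\|_{F_1}\leq C\|k\|_{H^m}$. Fourier inversion in polar coordinates reads
\[
k(x)=\int_{\mathbb S^{d-1}}k_v(v^Tx)\,dv,\qquad
k_v(b)=\frac1{2(2\pi)^d}\int_\R|\tau|^{d-1}\hat k(\tau v)e^{i\tau b}\,d\tau .
\]
The real functions $k_v$ and $k_v'$ vanish at infinity, so $k_v(a)=\int k_v''(b)\sigma(a-b)\,db$ whenever $(1+|b|)k_v''$ is integrable. Hence $\|k\|_{F_1}\leq I:=\iint|k_v''(b)|\sqrt{1+b^2}\,db\,dv$. By Cauchy--Schwarz and Plancherel,
\[
I^2\leq C\iint\big|(1+b^2)k_v''(b)\big|^2\,db\,dv
\leq C\iint\Big|(1-\partial_\tau^2)\big(|\tau|^{d+1}\hat k(\tau v)\big)\Big|^2\,d\tau\,dv .
\]
For $|\tau|\leq1$ the last integrand is at most $C\|k\|_{L_2}^2$, because $d+1\geq2$ and $k$ is supported in a fixed ball. For $|\tau|\geq1$ it is at most $C|\tau|^{2m+d-1}\sum_{|\alpha|\leq2}|\widehat{x^\alpha k}(\tau v)|^2$. Therefore $I^2\leq C\sum_{|\alpha|\leq2}\|x^\alpha k\|_{H^m}^2\leq C\|k\|_{H^m}^2$, again by the support condition.
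\end{proof}

\begin{lem}\label{lem:uniform}
Let $N\geq2$ and $1\leq\Lambda\leq N$. With probability at least $1-p$, the gap of $\gamma_B\circ f_{L:1}$ is at most $C\sqrt{\Lambda N^{-1/2}}$ for all AccNets of the given dimensions with $R(\theta)\leq\Lambda$.
\end{lem}

\begin{proof}
Let $B_0=B+2rN^2$. If no layer is constant, normalize the network as in the proof of Theorem \ref{thm:main}, with $R_\ell=\|f_\ell\|_{F_1}$ and $\rho_\ell=\lip(f_\ell)\leq R_\ell$. Then $q_\ell\geq1$ and $s\sum_\ell q_\ell\sqrt{D_\ell}\leq r\Lambda$, so $s\leq rN$.

Suppose that $s\geq1/N$ and $\|z\|\leq B_0$. Then $q_\ell\leq rN^2$. Round $s$ and the $q_\ell$ up to powers of $2$, shrinking $g_L$ to compensate for the change in $s$. This is allowed because $t\,\mathcal C\subset\mathcal C$ for $t\in[0,1]$. The network now lies in one of $O((\log N)^{L+1})$ classes of Theorem \ref{thm:normalized}, each with $\mathcal R\leq4r\Lambda$ and $K=O(\log N)$.

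In all other cases, $\gamma_B\circ f_{L:1}$ is uniformly within $O(1/N)$ of a constant in $\ball(0,B)$. This is clear if a layer is constant or if $s<1/N$. If $\|z\|>B_0$, it follows from $\|\gamma_B(z+e)-\gamma_B(z)\|\leq2Bs/\|z\|$ for $\|e\|\leq s$. These constants lie in one further class, with $s=q_\ell=1$. A union bound over all the classes proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sobolev}]
Let $\epsilon=N^{-1/(2+\tilde r)}$, and let $f_\ell$ approximate $f_\ell^*$ as in Lemma \ref{lem:approx}. Replacing one layer at a time and using the bounded densities,
\[
\|f_{L^*:1}-f^*\|_{L_2(\pi)}\leq\sum_\ell\lip(f_{L^*:\ell+1})\,\big\|(f_\ell-f_\ell^*)\circ f^*_{\ell-1:1}\big\|_{L_2(\pi)}=O(\epsilon).
\]
Applying $\gamma_B$ can only reduce this error. By Markov's inequality, the train error is $O(\epsilon^2)$ with probability at least $1-p/2$. We fit this network into the given architecture by padding with zeros and inserting $L-L^*$ identity layers $x=\sigma(x)-\sigma(-x)$, whose norms are $O(1)$.

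In case (1), the Lipschitz constants are bounded, so $R(\theta)=O(\epsilon^{1-\tilde r/2})$. In case (2), parametrize \eqref{eq:F1} with hidden space $L_2(\mu)$, taking $Vx=\sqrt R\,v^Tx$, bias $\sqrt R\,b$ and $Wa=\sqrt R\int aw\,d\mu$. Then $\|W_\ell\|_{op}\|V_\ell\|_{op}\leq\|f_\ell\|_{F_1}$, so $\tilde R(\theta)=O(\prod_\ell\epsilon^{1-\tilde r_\ell/2})=O(\epsilon^{1-\tilde r/2})$.

Since $\epsilon^{1-\tilde r/2}=\epsilon^2\sqrt N$, in both cases this network has regularized loss $O(\epsilon^2)$. Every global minimizer therefore has $\train(\hat f)=O(\epsilon^2)$ and, as $R(\theta)\leq\tilde R(\theta)$, complexity $R(\theta)\leq\Lambda:=C\epsilon^2\sqrt N$ for some $C\geq1$. Because $\tilde r\geq2$, we have $1\leq\Lambda\leq N$ for large $N$. Lemma \ref{lem:uniform}, with failure probability $p/2$, gives $\sqrt{\test(\hat f)}=O(\epsilon)$.
\end{proof}

\end{document}
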